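# Polynomial-Time Inference from Incidence Counts for Stochastic Epidemics with Bounded Infectious Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a non-Markovian SIR epidemic observed through incidence counts is an integral over all event times, and is usually regarded as intractable. We show that it can be approximated to relative error $\varepsilon$, and the latent epidemic sampled to total variation error $\varepsilon$, in time polynomial in the number of cases, the number of reports and $1/\varepsilon$. The infectious period may follow any fixed distribution with bounded support. The counts are arbitrary, provided that gaps between positive reports stay below a fixed bound smaller than half the maximal infectious period. The degree of the polynomial depends on this bound, the model and the reporting frequency.

The algorithm uses the data-augmentation sampler of Morsomme and Xu. At fixed parameters and with blocks of bounded size, this sampler mixes in polynomial time from a warm start, if each reporting interval is short or contains a small share of the population. In contrast, for a growing epidemic with a positive fraction of initial infectives, blocks of more than logarithmic size give superpolynomial mixing times.

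## 1 Introduction

Surveillance systems report how many people were infected in each day or week. They rarely report when each infection occurred or how long it lasted. To fit a stochastic epidemic model to such data, one must integrate over two unobserved quantities per case. With exponential infectious periods the compartment sizes form a Markov chain, and the integral can be computed from its transition probabilities. For general infectious periods, the state of the process includes the infection age of every infective, and this route is closed.

Data-augmented Markov chain Monte Carlo (DA-MCMC) samples the missing times instead. Morsomme and Xu (2022) designed such a sampler for incidence counts and established uniform ergodicity. Their aim was inference under the exact model that remains feasible for large outbreaks. Uniform ergodicity does not settle this, because it does not say how the cost grows with the outbreak. They also left open how many individuals should be updated per iteration.

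This article gives a worst-case polynomial bound on the cost of inference when infectious periods are bounded and the data have no long gaps. The numbers of cases and of reports may both grow, and the outbreak may start from one infective. The counts need not resemble anything the model would generate: they may jump from one case to thousands and back. The guarantee therefore also holds under misspecification, and at the poorly fitting parameter values that an inference procedure must visit.

Section 2 describes the model, the sampler and prior work. Section 3 states the mixing bound and the resulting algorithms. Section 4 examines the block size, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Background and Prior Work

### 2.1 The Non-Markovian Stochastic SIR Model

In a closed population of size $n$, $I_0\ge1$ individuals are infected at time $0$ and the rest are susceptible. Infections occur at rate $\beta S(t)I(t)$, and infectious periods are independent with law $F$. Given times $0=t_0<\dots<t_K=T$, we observe the number $y_k$ of infections in $(t_{k-1},t_k]$. Put $\Delta_k=t_k-t_{k-1}$ and $N=I_0+\sum_k y_k$, and assume $I_0<N\le n$.

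Label the infected individuals $1,\dots,N$, with the initial infectives first and the others in order of reporting interval. Individual $i$ has latent data $z_i=(\tau_i,\ell_i)$ and is infectious on $(\tau_i,\tau_i+\ell_i]$. Let $\mu$ be the product measure under which $\ell_i\sim F$ and $\tau_i$ is uniform on its reporting interval, with $\tau_i=0$ for $i\le I_0$. Define
$$
W(z)=\prod_{j>I_0}I(\tau_j)\,\exp\Big\{-\beta\int_0^T S(t)I(t)\,dt\Big\},\qquad Z=\int W\,d\mu .
$$
Integrating the complete-data likelihood gives
$$
\Pr(Y=y)=\frac{(n-I_0)!}{(n-N)!}\prod_{k}\frac{(\beta\Delta_k)^{y_k}}{y_k!}\;Z. \tag{1}
$$
The posterior of the latent data is $\pi(dz)=W(z)\mu(dz)/Z$.

### 2.2 The Block Sampler

One step of the kernel $P_m$ chooses a uniformly random set $B$ of $m$ labels and redraws these individuals in order of reporting interval. An infection time in interval $k$ is proposed from the exponential law with rate $\beta I(t_{k-1}+)$, truncated to the interval (the uniform law if the rate is zero). The infectious period is proposed from $F$. The whole proposal is accepted or rejected by the Metropolis–Hastings rule.

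This is the latent-data step of Morsomme and Xu, with $m/N$ in the role of their tuning parameter $\rho$. They record removals after $T$ as censored, which gives a projection of the same chain.

Given the coordinates outside $B$, the step is an independence sampler. We call an initial law $\nu$ *$M$-warm* if $\nu\le M\pi$.

### 2.3 Prior Work

DA-MCMC for epidemics goes back to Gibson and Renshaw (1998) and O'Neill and Roberts (1999). Ho et al. (2018) compute likelihoods directly in the Markov case. Kendall and Connor (2026) give a perfect simulation algorithm for the Markov model conditioned on removal times. Other methods replace the likelihood by a large-population approximation (Fintzi et al., 2020; Whitehouse et al., 2023; Roy et al., 2026), whose error cannot be reduced by further computation.

The minorization of Morsomme and Xu involves a factor $n^{-(N-I_0)}$, and they draw no polynomial rate from it. Lee and Neal (2018) determine the optimal block size of independence samplers for product targets and test their rule on epidemics. Quantitative bounds for Metropolis-within-Gibbs samplers are known for hierarchical models (Ascolani et al., 2024) and log-concave targets (Secchi and Zanella, 2025). The density $W$ has neither structure: it is discontinuous, and it vanishes when an infection has no possible source. We know of no earlier worst-case polynomial bound for the problem considered here.

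Our proofs use several established ideas:

- canonical paths encoded by a complementary configuration (Jerrum and Sinclair, 1989; Berger et al., 2005);
- the reduction of counting to sampling (Jerrum et al., 1986);
- weak Poincaré inequalities and their use in annealing (Andrieu et al., 2022; Huang et al., 2024);
- local energy bounds in the style of Ruelle (1970), closed by hole-filling (Widman, 1971).

The new ingredient is a comparison of two posterior epidemics through a conditioned Pólya urn.

## 3 Polynomial-Time Inference via Data Augmentation

### 3.1 Assumptions

Fix lengths $g,L>0$, integers $w,h\ge1$ and constants $a>0$, $b\ge1$.

**(A1)** $F$ is supported on $(0,L]$, $\ \beta nL\le b$, and $\int_{[2g,L]}e^{-\beta n\ell}F(d\ell)\ge 2a$.

**(A2)** There are observation times $0=u_0<\dots<u_Q$ with all reported cases in $(0,u_Q]$. Each *stage* $(u_{q-1},u_q]$ has length at most $g$ and contains between $1$ and $h$ intervals with a positive count. Any $w$ consecutive stages have total length at least $L$.

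Assumption (A1) uses the usual scaling $\beta=O(1/n)$ and asks that infectious periods of length at least $2g$ be possible. It requires no density or shape condition.

Assumption (A2) concerns only which intervals contain cases. Suppose that successive positive reports, counted from time $0$, are at most $g$ apart. Take $u_q$ to be the last positive report in $(u_{q-1},u_{q-1}+g]$. Two consecutive stages then have total length greater than $g$, so we may take $w=2\lceil L/g\rceil$. For reports every $\Delta$ time units we may take $h=\lceil g/\Delta\rceil$. Some limit on gaps is built into the model, since a case after a case-free stretch longer than $L$ has probability zero.

Let $n_q$ be the number of cases in stage $q$. The initial infectives form stage $0$, with $n_0=I_0$.

Throughout, $C\ge1$ denotes a constant that depends only on $(w,h,b,1/a)$ and is bounded by a fixed polynomial in them. We write $C_0$ for such a constant that depends only on $(w,1/a)$. Both may change from line to line.

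### 3.2 Polynomial Mixing

**Theorem 1.** *Assume (A1) and (A2). There is $\delta>0$, depending only on $(w,b,a)$ and with $1/\delta$ polynomially bounded in $(w,b,1/a)$, such that the following holds. Suppose that*
$$
\max_k\,y_k\Delta_k\le\delta nL. \tag{2}
$$
*Then for every $1\le m\le N$, every $\varepsilon\in(0,1/2]$ and every $M$-warm $\nu$,*
$$
\|\nu P_m^t-\pi\|_{TV}\le\varepsilon\qquad\text{for all }t\ge (N^mM/\varepsilon)^C.
$$
*If also $1/\varrho\le n_q/n_{q-1}\le\varrho$ for $1\le q\le Q$, then $t\ge e^{C'm}(NM/\varepsilon)^C$ suffices, where $C'$ depends only on $(w,h,b,a,\varrho)$.*

Condition (2) holds if no interval contains more than a fraction $\delta$ of the population. It also holds for any counts if all $\Delta_k\le\delta L$. The second criterion is not circular, because $\delta$ does not depend on $h$.

The proof, in Appendices A–C, takes two independent posterior epidemics and turns one into the other, one individual at a time. The difficulty is that the past of one epidemic may fit badly with the future of the other.

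To control this, we pool the two epidemics and mark each individual by a sign indicating its origin. Apart from a term due to susceptible depletion, the signs form a Pólya urn with deaths, conditioned to be balanced in every reporting interval. A variance identity for the urn shows that balance forces the two epidemics to be close at all times. The loss in likelihood at a splice is then only polynomial, however long the series.

### 3.3 Computing the Likelihood and the Posterior

Let $\pi_s$ be the posterior for the data set that retains only the labels $1,\dots,s$. Call an individual *long* if $\ell_i\ge2g$. To *upgrade* an individual is to redraw its period from $F(\,\cdot\mid\ell\ge2g)$ if it is not long. The following procedure supplies its own warm starts.

**Algorithm 1.** Draw $z$ from $\pi_{I_0}$, which is a product measure. For $s=I_0,\dots,N-1$:

1. Upgrade the first label of the stage preceding that of label $s+1$.
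2. Append $z_{s+1}$, drawn from its marginal under $\mu$.
3. Run the single-site sampler $P_1$ for $\pi_{s+1}$ for $(N/\varepsilon)^C$ steps.

Condition (2) can be removed by subdividing a bounded number of intervals and summing over the unobserved sub-counts. Below, an operation is a real arithmetic operation, an evaluation of an elementary function, or a draw from $F$ or the uniform law.

**Theorem 2.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1/2]$. In an expected number $O(K)+(N/\varepsilon)^C$ of operations one can*

1. *compute a number that lies within a factor $1\pm\varepsilon$ of $\Pr(Y=y)$ with probability at least $1-\varepsilon$;*
2. *draw latent data whose law is within $\varepsilon$ of $\pi$ in total variation.*

Neither a warm start nor (2) is assumed. The theorem extends to unknown parameters.

**Corollary 1.** *Let $\theta=(\beta n,\lambda)$ range over a fixed bounded box on which $\beta n$ is bounded away from zero. Suppose that the laws $F_\lambda$ have positive densities with respect to a common measure, with logarithms uniformly Lipschitz in $\lambda$. Assume (A1) uniformly on the box, and (A2). Suppose that the prior mass of a sub-box can be computed, and the prior sampled within it, at unit cost. Then the marginal likelihood can be approximated, and the joint posterior of $(\theta,z)$ sampled, to the accuracy of Theorem 2 in expected time polynomial in $N$, $K$ and $1/\varepsilon$.*

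This covers Weibull and gamma periods truncated at a fixed level. For the untruncated Weibull model of Morsomme and Xu we obtain a quasi-polynomial bound.

**Corollary 2.** *Fix $\beta n$, $g$, $h$ and a Weibull law $F$ with shape greater than $1$. Suppose that successive positive reports, counted from time $0$, are at most $g$ apart, and that at most $h$ of them fall in any window of length $g$. Then both tasks of Theorem 2 can be performed in an expected number $O(K)+\exp\{(\log(N/\varepsilon))^{O(1)}\}$ of operations.*

## 4 Performance and the Block Size

The exponential dependence on $m$ in Theorem 1 cannot be avoided.

**Theorem 3.** *Fix the observation times, $\beta n=\beta_0>0$, and a law $F$ with $F((0,t])=o(t)$ as $t\downarrow0$. Let $I_0/n\to\iota\in(0,1/2)$, and draw $y$ from the model. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. For every $m\le N$, the stationary acceptance probability of $P_m$ is at most $3e^{-cm}$. From some $2$-warm start, $P_m$ needs at least $e^{cm}/24$ steps to come within $1/4$ of $\pi$.*

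For counts to which both Theorem 3 and the last part of Theorem 1 apply, warm-start mixing is therefore polynomial in $n$ **if and only if $m=O(\log n)$**. In particular, every fixed $\rho>0$ gives exponentially slow mixing.

Both theorems apply, for example, in the setting of Theorem 3 when (A1) holds, $T\le g$ and all $\Delta_k\le\delta L$. There is then one stage, and Appendix E shows that it contains order $n$ cases with high probability.

This is consistent with experience. When Roy et al. (2026) tuned the sampler to acceptance rates of 20–25%, their value of $\rho$ fell from $0.4$ in populations of $250$ to between $0.01$ and $0.07$ in populations of $10{,}000$.

## 5 Discussion and Conclusion

With bounded infectious periods and no long gaps in the data, inference from incidence counts under the exact non-Markovian SIR model takes polynomial time. The main computational step is ordinary single-site data augmentation. Blocks can save a useful factor, but in the setting of Theorem 3 they cannot grow faster than $\log n$ without losing polynomial mixing.

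The exponents obtained here are large and should not be used to set run lengths. Theorem 1 concerns the latent data at fixed parameters and from a warm start. Corollary 1 handles the parameters by a grid, so it does not bound the mixing time of the chain that alternates parameter and latent updates. We have not obtained a polynomial bound for untruncated Weibull periods, and we do not know whether Theorem 1 holds without (2). Latent periods and under-reporting would require further ideas.

# Appendix

## A A Regularized Likelihood

Order the individuals of each stage by infection time, using labels in stage $0$. The *rank* of an individual is its position in this order. A stage is *$R$-full* if, for every $r$ from $R$ up to its size, at least $ar$ of its first $r$ individuals are long.

For $j$ in stage $q\ge1$, let $r_j$ count the individuals of stages $q-1$ and $q$ infected before $\tau_j$. Since $n_{q-1}\ge1$, $r_j$ is at least the rank of $j$. A long individual of either stage stays infectious until the end of stage $q$. Hence
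$$
I(\tau_j)\ge ar_j\quad\text{if stages $q-1$ and $q$ are 1-full.} \tag{3}
$$

For a set $\mathcal K\subset\{1,\dots,Q\}$ of stages, define $W_{\mathcal K}\ge W$ by replacing the factor $I(\tau_j)$ with $\max\{I(\tau_j),ar_j\}$ for all $j$ in these stages. Put $Z_{\mathcal K}=\int W_{\mathcal K}\,d\mu$.

Let $\tilde F(d\ell)\propto e^{-\beta n\ell}F(d\ell)$. Under $\tilde F$ an individual is long with probability at least $2a$.

**Lemma 1.**

(a) *Under $W_{\mathcal K}\mu/Z_{\mathcal K}$, given the infection times, an event that is increasing in the infectious periods has at least the probability it has for independent $\tilde F$ periods. The same holds under $\pi\otimes\pi$.*

(b) $Z_{\mathcal K}\le a^{-2|\mathcal K|}Z$.

(c) *If $i$ is in stage $q$ and $\mathcal K$ contains $\{q,\dots,q+w\}\cap\{1,\dots,Q\}$, then changing $z_i$ changes $W_{\mathcal K}$ by a factor of at most $N^C$. Under the ratio condition of Theorem 1, the factor is at most $e^{C'}$.*

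*Proof.* (a) Since $S\le n$, the function $W_{\mathcal K}\exp(\beta n\sum_i\ell_i)$ is nondecreasing in each $\ell_i$. It is proportional to the conditional density with respect to $\tilde F^{\otimes N}$. Now apply the inequality of Harris (1960): nondecreasing functions of independent real variables are nonnegatively correlated. The same argument applies to two copies.

(b) For independent $\tilde F$ periods, the proportion of non-long individuals among the first $r$ is a reverse martingale with mean at most $1-2a$. By the maximal inequality, it ever exceeds $1-a$ with probability at most $(1-2a)/(1-a)\le1-a$. So each stage is 1-full with probability at least $a$.

By (a), the stages of $\mathcal K$ and their predecessors are all 1-full with probability at least $a^{2|\mathcal K|}$ under $W_{\mathcal K}\mu/Z_{\mathcal K}$. On that event $W_{\mathcal K}=W$, by (3).

(c) Only infection factors in the listed stages can change. For $j\ne i$, both $I(\tau_j)$ and $r_j$ change by at most $1$, so the factor of $j$ changes by a ratio of at most $1+1/(ar_j)$. The product of these ratios over one stage is at most $(eN)^{1/a}$. The factor of $i$ lies in $[a,N]$, and $\beta\int SI$ changes by at most $2b$.

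Under the ratio condition, the product over one stage is at most $e^{\varrho/a}$, because $r_j$ is at least the size of the preceding stage. The factor of $i$ lies between $an_{q-1}$ and $(w+1)\varrho^{w}n_{q-1}$. ∎

## B Proof of Theorem 1

Group the stages $1,\dots,Q$ into consecutive *epochs* $1,\dots,l_*$ of $w$ stages each, the last possibly shorter. Stage $0$ is epoch $0$. An individual of epoch $l$ can be infectious in no epochs other than $l$ and $l+1$. Fix $\Lambda\ge\log(4N)$ and put $R=\lceil4\Lambda/a\rceil$.

Let $X,X'$ be independent draws from $\pi$. For $0\le s\le N$, let $X^s$ take its first $s$ coordinates from $X'$ and the others from $X$. Let $\bar X^s$ make the opposite choices. If $0<s<N$ and label $s$ is in epoch $l$, let $\mathcal K_s$ consist of the stages $q\ge1$ of epochs $l$ and $l+1$. Put $\mathcal K_0=\mathcal K_N=\emptyset$.

**Proposition 1.** *Assume (A1), (A2) and (2), with $\delta$ as chosen in Appendix C. There is an event $\mathcal G$ of probability at least $1-O(N^3)e^{-\Lambda}$, with an absolute implied constant, on which the following holds for every $s$. All stages of $X^s$ are $R$-full, and*
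$$
W(X)W(X')\le e^{C\Lambda}\,W_{\mathcal K_s}(X^s)\,W_{\mathcal K_s}(\bar X^s). \tag{4}
$$

We prove the proposition in Appendix C and first deduce the theorem.

**Step 1: a path from $X$ to $X'$.** Draw one independent long period for each label, to be used whenever that label is upgraded. Write $X^s[E]$ for $X^s$ with the labels in $E$ upgraded.

Let $E_s$ contain the labels of rank at most $R$ in $X^s$, in the stages of $\mathcal K_s$ and their predecessors. Then $|E_s|\le C\Lambda$, and $E_s$ depends only on infection times. For $s=1,\dots,N$, follow the route
$$
X^{s-1}[E_{s-1}]\to X^{s-1}[E_{s-1}\cup E_s]\to X^{s}[E_{s-1}\cup E_s]\to X^s[E_s],
$$
changing one label at a time. Add idle steps so that each leg has deterministic length. This gives a path from $X$ to $X'$ with at most $CN\Lambda$ steps.

Each vertex has the form $X^s[E]$, where $E\supset E_s$, $|E|\le C\Lambda$, and $E$ depends only on infection times. On $\mathcal G$, the upgrades make the relevant stages 1-full. By (3) and the monotonicity in the proof of Lemma 1(a),
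$$
W(X^s[E])=W_{\mathcal K_s}(X^s[E])\ge e^{-b|E|}W_{\mathcal K_s}(X^s).
$$

The map $(X,X')\mapsto(X^s,\bar X^s)$ preserves $\mu\otimes\mu$. Under that measure, given $\bar X^s$ and all infection times, the periods of $X^s[E]$ have density at most $a^{-|E|}$ with respect to $F^{\otimes N}$. Thus (4) and Lemma 1(b) give, for every $\phi\ge0$,
$$
\mathbb E[\phi(X^s[E]);\mathcal G]\le e^{C\Lambda}\,\frac{Z_{\mathcal K_s}}{Z}\,\pi(\phi)\le e^{C\Lambda}\pi(\phi). \tag{5}
$$

**Step 2: conditional variances.** Let $0\le f\le1$. Write $\pi_if$ and $\operatorname{Var}_if$ for its conditional mean and variance given all coordinates except $i$. If $z,z'$ differ only at $i$, then $\pi_if(z)=\pi_if(z')$, so
$$
(f(z)-f(z'))^2\le2(f-\pi_if)^2(z)+2(f-\pi_if)^2(z').
$$
Apply Cauchy–Schwarz along the path, bound the right side by its sum over $i$, and use (5). Powers of $N$ and $\Lambda$ are absorbed in $e^{C\Lambda}$, and we obtain
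$$
\operatorname{Var}_\pi f\le e^{C\Lambda}\,\frac1N\sum_i\pi(\operatorname{Var}_if)+O(N^3)e^{-\Lambda}. \tag{6}
$$
For $i\in B$ we have $\pi(\operatorname{Var}_if)\le\pi(\operatorname{Var}_Bf)$, where $\operatorname{Var}_B$ conditions on the coordinates outside $B$. So the average over $i$ in (6) may be replaced by the average over sets $B$ of size $m$.

**Step 3: the Metropolis–Hastings step.** Fix $B$. Given the other coordinates, let $\omega$ and $p$ be the densities with respect to $\mu_B$ of the conditional posterior and of the proposal.

A truncated exponential of rate at most $\beta n$, on an interval of length at most $L$, has density at least $e^{-b}$ relative to the uniform law. Hence $p\ge e^{-bm}$. The Dirichlet form of the update of $B$ therefore satisfies
$$
\mathcal E_B(f)\ge\tfrac12e^{-bm}\,\mathbb E\iint (f-f')^2\min(\omega,\omega')\,d\mu_B\,d\mu_B',
$$
where primes denote evaluation at the second integration variable.

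Choose $\mathcal K$ with $|\mathcal K|\le(w+1)m$ so that Lemma 1(c) applies to every $i\in B$. Then $W\le N^{Cm}\int W_{\mathcal K}\,d\mu_B$. By Lemma 1(b), $\pi(\omega)\le\Gamma$ with $\Gamma=N^{Cm}$. Under the ratio condition we may take $\Gamma=e^{C'm}$.

For any $v>0$, we have $\omega\omega'\le v\min(\omega,\omega')$ when both densities are at most $v$. Markov's inequality bounds the remaining contribution, so
$$
\pi(\operatorname{Var}_Bf)\le ve^{bm}\mathcal E_B(f)+\Gamma/v .
$$
Given $\eta\in(0,1/2]$, take $e^\Lambda$ to be a large multiple of $N^3/\eta$, and take $v=2\Gamma e^{C\Lambda}/\eta$. With $\mathcal E$ the Dirichlet form of $P_m$, (6) becomes
$$
\operatorname{Var}_\pi f\le (N/\eta)^C\,\Gamma e^{bm}\,\mathcal E(f)+\eta. \tag{7}
$$

**Step 4: convergence.** The accepted flow of an independence sampler is $pp'\min(\omega/p,\omega'/p')$, which is a positive semidefinite kernel. Hence $P_m$ has spectrum in $[0,1]$. The spectral theorem gives $\mathcal E(P_m^tf)\le1/(2t)$.

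For $M$-warm $\nu$, we have $|\nu P_m^tf-\pi f|^2\le M\operatorname{Var}_\pi(P_m^tf)$. Applying (7) to $P_m^tf$ with $\eta=\varepsilon^2/(2M)$ proves both bounds. ∎

## C Proof of Proposition 1

### C.1 The pooled epidemic

Inequality (4) is trivial for $s\in\{0,N\}$, so fix $0<s<N$. Put two labels in the same *class* if they have the same reporting interval and lie on the same side of $s+\frac12$. The initial infectives count as one interval. Each stage has at most $h+1$ classes.

For each class, list its individuals from $X$ and $X'$ in uniformly random order. Let $U$ be the resulting list of $2N$ individuals. Set $\sigma_i=1$ if individual $i$ comes from $X$, and $\sigma_i=-1$ otherwise. A sign vector is *balanced* if it sums to zero on every class.

Under $\mu\otimes\mu$, $\sigma$ is uniform on balanced vectors and independent of $U$. Under $\pi\otimes\pi$, the pair $(U,\sigma)$ has density $\Psi(\sigma)/Z^2$ relative to that law. Here $\Psi(\sigma)$ is the product of $W$ evaluated on the positive individuals and $W$ evaluated on the negative ones. Define $\Psi_{\mathcal K}$ in the same way from $W_{\mathcal K}$.

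Let $J(t)$ be the number of pooled infectives at time $t$, and $D(t)$ the sum of their signs. Put $H(t)=\sum_{\tau_i<t}\sigma_i$.

Call $U$ *regular* if the following hold:

- each pooled stage $q\ge1$ is $R$-full;
- $J(\tau_j)\ge1$ for every non-initial $j$;
- no positive infection time coincides with another event time.

The last two conditions hold almost surely. By induction over infections, the second implies $J\ge1$ up to the last infection.

By Lemma 1(a) and the Chernoff bound, a given stage fails the fullness condition at a given $r\ge R$ with probability at most $e^{-ar/4}\le e^{-\Lambda}$. This applies both to $U$ and to each $X^s$. So, outside probability $O(N^2)e^{-\Lambda}$, $U$ is regular and all stages of all $X^s$ are $R$-full. From now on $U$ is regular.

Let $A$ be the matrix such that $(Av)_j$ is the average of $v$ over the individuals infectious at $\tau_j$. The rows of initial individuals are zero. Put
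$$
x=A\sigma,\qquad \xi=\sigma-x .
$$
At time $\tau_j$, the number of infectives with sign $\sigma_j$ is $J(\tau_j)(1+\sigma_jx_j)/2$. The sum of the two products $SI$ equals $-HD/2$ plus a term free of $\sigma$. Therefore
$$
\Psi(\sigma)=c(U)\prod_j(1+\sigma_jx_j)\,\exp\Big\{\frac\beta2\int_0^{u_Q}HD\,dt\Big\}. \tag{8}
$$
The integral stops at $u_Q$ because balance makes $H$ vanish afterwards.

Let $\tilde A$ be $A$ with the rows of individuals of pooled rank at most $R$ set to zero. Write $v^l$ for the restriction of a vector to epoch $l$, with $v^l=0$ for nonexistent epochs. The vector $Av^l$ is supported on epochs $l$ and $l+1$. Consequently
$$
\|Av^l\|^2\le\|\tilde Av^l\|^2+C_0\Lambda\quad\text{if }\max_i|v_i|\le2. \tag{9}
$$

Let $\mathcal S$ be the family of nonempty sets of the form $\{i:t'<\tau_i<t'',\ \tau_i+\ell_i\ge t\}$, with $t,t',t''$ real. It has at most $(2N+1)^3$ members. Define
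$$
d(v)=\max_{E\in\mathcal S}\frac1{|E|}\Big(\sum_{i\in E}v_i\Big)^2 .
$$
Then $\sqrt d$ is a seminorm, and $d(v)\le\|v\|^2$.

**Lemma 2.** *Let $\sigma$ be balanced and put $\kappa=wb\delta^{1/4}$.*

(a) *$\|\tilde A\|\le C_0$. The squares of the entries of $\tilde A$ in the columns of one epoch sum to at most $C_0\Lambda$.*

(b) *Over the time span of epoch $l$,*
$$
\frac\beta2\int|HD|\le\frac\kappa2\big\{3d(\sigma^l)+d(\sigma^{l-1})\big\}.
$$

(c) *Let $\mathcal K$ consist of the stages $q\ge1$ of a set of epochs. A lower bound for $\Psi_{\mathcal K}(\sigma)$ is obtained from (8) by replacing the product over each such epoch $l$ with*
$$
\exp\big\{\langle\sigma^l,x^l\rangle-\|x^l\|^2-C_0d(\sigma^l)-C_0d(\sigma^{l-1})\big\}.
$$

*Proof.* (a) An individual of rank $r>R$ has $J(\tau_j)\ge a(r-1)\ge ar/2$. The squared entries of its row sum to $1/J(\tau_j)$. Summing over two epochs proves the second claim.

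For the first claim, fix a stage $q$. Let $v^*$ be the decreasing rearrangement of $|v|$ on stages $q-w,\dots,q$. For $j$ of rank $r$ in stage $q$, $|(\tilde Av)_j|$ is at most the average of the first $\lceil ar/2\rceil$ entries of $v^*$. Each value of $\lceil ar/2\rceil$ occurs at most $3/a$ times.

Hardy's inequality states that $\sum_k(k^{-1}\sum_{i\le k}v_i^*)^2\le4\|v^*\|^2$. The stage therefore contributes at most $12\|v^*\|^2/a$ to $\|\tilde Av\|^2$. Each individual is counted in at most $w+1$ stages.

(b) Let $t$ lie in reporting interval $k$ of epoch $l$. Earlier intervals are balanced, so
$$
|H(t)|\le\sqrt{2y_kd(\sigma^l)},\qquad |D(t)|\le\sqrt{2n}\Big(\sqrt{d(\sigma^l)}+\sqrt{d(\sigma^{l-1})}\Big).
$$
Summing over the intervals of the epoch, (2) and Hölder's inequality give
$$
\sum_k\Delta_k\sqrt{y_k}\le(\delta nL)^{1/4}\Big(\sum_k\Delta_k\Big)^{3/4}\Big(\sum_ky_k\Big)^{1/4}\le wL\,\delta^{1/4}\sqrt n .
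$$
Combine these bounds with $\beta nL\le b$ and the arithmetic–geometric mean inequality.

(c) After division by $J(\tau_j)/2$, the regularized factor of $j$ is $\max\{1+\sigma_jx_j,\ 2ar_j/J(\tau_j)\}$. Here $r_j$ is computed among the individuals of sign $\sigma_j$.

If $\sigma_jx_j\ge-1/2$, use $\log(1+u)\ge u-u^2$.

Otherwise $\sigma_jx_j-x_j^2\le0$ and $|x_j|>1/2$. With $d_*=d(\sigma^l)+d(\sigma^{l-1})$, we then have
$$
J(\tau_j)\le4D(\tau_j)^2/J(\tau_j)\le8d_* .
$$
The logarithm of the factor is thus at least $-\log^+\{4d_*/(ar)\}$, where $r$ is the rank of $j$ among the individuals of its sign and stage. Since $\sum_{r\ge1}\log^+(u/r)\le u$, the total loss over two signs and $w$ stages is at most $8wd_*/a$. ∎

### C.2 Stability of the urn

Define the energy of epoch $l$ and a corresponding measure of noise by
$$
e_l=\|x^l\|^2+\|A\sigma^l\|^2+d(\sigma^l)+|\langle\sigma^l,A\sigma^{l-1}\rangle|,
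$$
$$
T_l=\|\tilde A\xi^l\|^2+d(\xi^l)+\big(|\langle\xi^l,A\sigma^{l-1}\rangle|-\tfrac12\|A\sigma^{l-1}\|^2\big)_+ .
$$
Our aim is to show that every $e_l$ is $O(\Lambda)$.

A *window* is a nonempty range of epochs $l_0<l<l_1$, where $-1\le l_0$ and $l_1\le l_*+1$. Let $V$ be its set of individuals. Write $\sum'$ for summation over its epochs, and put $\Lambda'=(l_1-l_0)\Lambda$.

Given the signs outside $V$, the *urn law* on $\{\pm1\}^V$ is
$$
\mathsf u(\sigma)=\prod_{j\in V}\frac{1+\sigma_jx_j}2 .
$$
It generates the signs in order of infection, with $\sigma_j$ having conditional mean $x_j$. It imposes no balance condition.

**Lemma 3.** $\ \mathbb E_{\mathsf u}\exp\{\sum'T_l/C_0\}\le e^{C_0\Lambda'}$.

*Proof.* The $\xi_j$ are martingale differences with conditional range of length $2$. By Hoeffding's lemma, for every predictable $v$ supported on $V$,
$$
\mathbb E_{\mathsf u}\exp\{\langle v,\xi\rangle-\|v\|^2/2\}\le1. \tag{10}
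$$
This also holds within one epoch $l$, conditionally on earlier epochs. We bound the three terms of $T_l$ under that conditioning.

For the first term we use Gaussian linearization, as in Hsu et al. (2012). Let $\zeta$ be an independent standard Gaussian vector, and let $\tilde A_l$ consist of the columns of epoch $l$. If $4c\|\tilde A\|^2\le1$, then (10) and Lemma 2(a) give
$$
\mathbb Ee^{c\|\tilde A\xi^l\|^2}=\mathbb Ee^{\sqrt{2c}\langle\zeta,\tilde A\xi^l\rangle}\le\mathbb Ee^{c\|\tilde A_l^{\top}\zeta\|^2}\le e^{2c\operatorname{tr}(\tilde A_l\tilde A_l^\top)}\le e^{2cC_0\Lambda}.
$$
The same argument for one set of $\mathcal S$ at a time gives $\mathbb Ee^{d(\xi^l)/4}\le\sqrt2\,|\mathcal S|$. By (10), the exponential of the third term has mean at most $3$.

Combine the three bounds by Hölder's inequality, and iterate over the epochs. ∎

The next lemma is deterministic. It says that balanced signs can have large energy only if the noise is large.

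**Lemma 4.** *If $\sigma$ is balanced, then $\sum'e_l\le C_0\big(e_{l_0}+\Lambda'+\sum'T_l\big)$.*

*Proof.* Write $\Xi=e_{l_0}+\Lambda'+\sum'T_l$ and $\eta=A\xi=x-Ax$. By (9) and Lemma 2(a), $\|A\xi^{l_0}\|^2\le C_0(e_{l_0}+\Lambda)$. Hence
$$
\sum_{j\in V}\eta_j^2\le2\sum_{l_0\le l<l_1}\|A\xi^l\|^2\le C_0\Xi. \tag{11}
$$

*A variance identity.* Attach the value $x_i$ to individual $i$. Follow the pooled infectives from just before the first non-initial infection in $V$ to just after the last, processing simultaneous removals one at a time. Their number stays positive. Let $\bar x$ be the mean of their values, and $\Sigma$ the sum of squared deviations from $\bar x$.

For an event $o$, let $k_o$ be the smaller of the population sizes before and after it. Put
$$
v_o=k_o(k_o+1)(\text{change in }\bar x)^2.
$$
By the updating formula for a sum of squares (Welford, 1962), $\Sigma$ increases by $v_o$ at an infection and decreases by $v_o$ at a removal.

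Just before $j$ is infected, $\bar x=(Ax)_j$. At that event, therefore, $v_o=k_o\eta_j^2/(k_o+1)$. Initially $\Sigma\le\|x^{l_0}\|^2$, also when $l_0=-1$ since $x^0=0$. Finally $\Sigma\ge0$. So
$$
\sum_ov_o\le\|x^{l_0}\|^2+2\sum_{j\in V}\eta_j^2\le C_0\Xi. \tag{12}
$$

*Oscillation within a stage.* Consider a stage $q\ge1$ of the window with pooled size $k=2n_q>R$. Let $\bar x_r$ be the mean just after its $r$th infection. Put $s_i=\min(2^iR,k)$. For $s_i<k$, let stretch $i$ consist of the events after infection $s_i$, up to and including infection $s_{i+1}$. Let $V_i$ be the sum of $v_o$ over this stretch.

Throughout stretch $i$ there are at least $as_i$ infectives. At each event the reciprocal of their number changes by $1/\{k_o(k_o+1)\}$. The decreases occur at the at most $s_i$ infections, and total at most $1/(a^2s_i)$. The increases exceed the decreases by at most $1/(as_i)$. Thus
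$$
\sum_{o\in\text{stretch }i}\frac1{k_o(k_o+1)}\le\frac3{a^2s_i}.
$$
By Cauchy–Schwarz, the total variation of $\bar x$ over the stretch is at most $\{3V_i/(a^2s_i)\}^{1/2}$. Young's convolution inequality now gives
$$
\sum_{R<r\le k}(\bar x_r-\bar x_k)^2\le\frac3{a^2}\sum_i\Big(\sum_{i'\ge i}2^{-(i'-i)/2}\sqrt{V_{i'}}\Big)^2\le\frac{36}{a^2}\sum_iV_i .
$$
If $j$ has rank $r$, then $|x_j-\bar x_r|\le|\eta_j|$. With sums restricted to the stage, it follows that
$$
\min_{c}\sum_j(x_j-c)^2\le4R+2\sum_j\eta_j^2+\frac{72}{a^2}\sum_ov_o .
$$
This also holds trivially if $k\le R$.

*Use of balance.* On the stage, $\sum_jx_j=-\sum_j\xi_j$. If the stage lies in epoch $l$, then
$$
\sum_jx_j^2=\min_c\sum_j(x_j-c)^2+\frac1k\Big(\sum_j\xi_j\Big)^2\le\min_c\sum_j(x_j-c)^2+d(\xi^l).
$$
Summing over stages and using (11) and (12) gives $\sum'\|x^l\|^2\le C_0\Xi$.

Since $\sigma^l=x^l+\xi^l$, (9) and Lemma 2(a) give
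$$
\|A\sigma^l\|^2+d(\sigma^l)\le C_0(\|x^l\|^2+T_l+\Lambda).
$$
Also,
$$
|\langle\sigma^l,A\sigma^{l-1}\rangle|\le T_l+\|A\sigma^{l-1}\|^2+\tfrac12\|x^l\|^2 .
$$
Summing these two bounds over the window completes the proof. ∎

### C.3 From the urn to the posterior

Assume $\kappa\le1$.

**Lemma 5.** *Fix a window. Let $G(U,\sigma)\ge0$ satisfy $\mathbb E_{\mathsf u}G\le1$ for every regular $U$ and every choice of signs outside $V$. Under $\pi\otimes\pi$, the probability that $U$ is regular and $\log G$ exceeds*
$$
2\kappa\sum\nolimits'e_l+C(e_{l_0}+e_{l_1}+\Lambda')
$$
*is at most $e^{-\Lambda}$.*

*Proof.* Let $\mathcal K$ consist of the stages $q\ge1$ in epochs $l_0+1,\dots,l_1$. For balanced $\sigma$, let $\mathcal B$ be the set of balanced vectors that agree with $\sigma$ outside $V$. We first show that
$$
\Psi(\sigma)\le\mathsf u(\sigma)\,e^{\Phi}\sum_{\sigma'\in\mathcal B}\Psi_{\mathcal K}(\sigma'),\qquad \Phi=2\kappa\sum\nolimits'e_l+C(e_{l_0}+e_{l_1}+\Lambda'). \tag{13}
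$$

In (8), let $\Theta$ collect $c(U)$ and all the factors and parts of the integral belonging to epochs other than $l_0+1,\dots,l_1$. It is constant on $\mathcal B$, and we may assume it is positive. Use $\log(1+u)\le u$ in epoch $l_1$, together with Lemma 2(b). This gives
$$
\log\frac{\Psi(\sigma)}\Theta\le\log\{2^{|V|}\mathsf u(\sigma)\}+\langle\sigma^{l_1},A\sigma^{l_1}\rangle+e_{l_1}+2\kappa\sum_{l_0\le l\le l_1}e_l. \tag{14}
$$

Now take $\sigma'$ uniform on $\mathcal B$. Its signs in $V$ have mean zero. Two of them have covariance $-1/(k-1)$ if they lie in the same class of pooled size $k$, and covariance zero otherwise. For each epoch $l$ of the window, we obtain three bounds.

- $\mathbb E\langle\sigma'^l,A\sigma'\rangle\ge-2w(h+1)$, because $A$ is nonnegative with zero diagonal and row sums at most $1$.
- $\mathbb E\|A\sigma'^l\|^2\le C\Lambda$, by (9) and Lemma 2(a), because the covariance matrix is at most twice the identity.
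- $\mathbb E\,d(\sigma'^l)\le C\Lambda$. Indeed, $\sigma'$ can be generated by pairing each class at random and giving each pair opposite signs with a fair coin. Given the pairing, the sum over $E\in\mathcal S$ is a sum of at most $|E|$ independent signs. Hence $\mathbb Ee^{d(\sigma'^l)/4}\le\sqrt2|\mathcal S|$.

In epoch $l_1$, we have $\mathbb E\langle\sigma^{l_1},A\sigma'\rangle=\langle\sigma^{l_1},A\sigma^{l_1}\rangle$. In every epoch, $\|(A\sigma')^l\|^2\le2\|A\sigma'^l\|^2+2\|A\sigma'^{\,l-1}\|^2$. Lemma 2(b) and (c) therefore give
$$
\mathbb E\log\frac{\Psi_{\mathcal K}(\sigma')}\Theta\ge\langle\sigma^{l_1},A\sigma^{l_1}\rangle-C(e_{l_0}+e_{l_1}+\Lambda'). \tag{15}
$$
A class of pooled size $k$ has at least $2^k/(k+1)$ balanced sign vectors, so $|\mathcal B|\ge2^{|V|}e^{-C\Lambda'}$. Jensen's inequality, (14) and (15) now prove (13).

Multiply (13) by $Ge^{-\Phi}$ and sum over the balanced signs in $V$, using $\sum\mathsf uG\le1$. Then average over the remaining signs and over $U$. By Lemma 1(b),
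$$
\mathbb E[Ge^{-\Phi};\ U\text{ regular}]\le(Z_{\mathcal K}/Z)^2\le e^{C\Lambda'}.
$$
Markov's inequality proves the lemma. ∎

### C.4 Completion of the proof

**All energies are small.** Fix one value of $C_0$ that is valid in both Lemmas 3 and 4. Choose $\delta$ so that $\kappa=1/(4C_0^2)$. This choice does not involve $h$.

Apply Lemma 5 to $G=\exp\{\sum'T_l/C_0-C_0\Lambda'\}$, and insert the resulting bound on $\sum'T_l$ into Lemma 4. The coefficient of $\sum'e_l$ on the right is $2\kappa C_0^2=1/2$, so that term can be absorbed. Outside probability $O(N^2)e^{-\Lambda}$, every window therefore satisfies
$$
\sum\nolimits'e_l\le C(e_{l_0}+e_{l_1}+\Lambda').
$$
Since $e_l=0$ for nonexistent epochs, this extends to arbitrary integer endpoints.

Fix $l$ and put $S_k=\sum_{|l'-l|\le k}e_{l'}$. Then $S_k\le C\{S_{k+1}-S_k+(2k+2)\Lambda\}$, that is,
$$
S_k\le\frac C{C+1}\{S_{k+1}+(2k+2)\Lambda\}.
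$$
The sequence $S_k$ is bounded, so iteration gives $S_0\le2C(C+1)\Lambda$. Renaming the constant,
$$
e_l\le C\Lambda\quad\text{for every }l. \tag{16}
$$

**The splice.** Let label $s$ lie in epoch $l$. Let $V$ be the window formed by epoch $l$ and, if it exists, epoch $l+1$. Put $\epsilon_i=-1$ on the classes with labels at most $s$, and $\epsilon_i=1$ elsewhere. The pair $(X^s,\bar X^s)$ corresponds to the balanced signs $\hat\sigma_i=\epsilon_i\sigma_i$.

Write $\hat x=A\hat\sigma$. Set $v_j=x_j-\epsilon_j\hat x_j$ on $V$, and $v_j=0$ elsewhere. This vector is predictable. Define
$$
T'=\|\tilde A(\epsilon\xi)^l\|^2+d((\epsilon\xi)^l)+\big(\langle\xi,v\rangle-\tfrac12\|v\|^2\big)_+ .
$$
The proof of Lemma 3 gives $\mathbb E_{\mathsf u}e^{T'/C}\le e^{C\Lambda}$. By Lemma 5 and (16), $T'\le C\Lambda$ outside a further event of probability $e^{-\Lambda}$.

Since $\hat\sigma^l=(\epsilon x)^l+(\epsilon\xi)^l$, we obtain $\|A\hat\sigma^l\|^2+d(\hat\sigma^l)\le C\Lambda$. The same bound holds in every other epoch $l'$, where $\hat\sigma^{l'}=\pm\sigma^{l'}$. It follows that $\sum_{j\in V}\hat x_j^2$ and $\|v\|^2$ are at most $C\Lambda$. Hence
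$$
\sum_{j\in V}(\sigma_jx_j-\hat\sigma_j\hat x_j)=\langle\xi,v\rangle+\langle x,v\rangle\le C\Lambda. \tag{17}
$$

The contributions to (8) from epochs before $l$ are the same for $\sigma$ and $\hat\sigma$, because all the signs involved are reversed. Those from epochs after $l+1$ are the same because none is reversed.

On the remaining epochs, bound $\Psi(\sigma)$ above using $\log(1+u)\le u$. Bound $\Psi_{\mathcal K_s}(\hat\sigma)$ below using Lemma 2(c), and bound both integrals using Lemma 2(b). With (17), this gives $\Psi(\sigma)\le e^{C\Lambda}\Psi_{\mathcal K_s}(\hat\sigma)$, which is (4). A union bound over $s$ completes the proof. ∎

## D Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* First assume (2). Each data set used in Algorithm 1 with $s>I_0$ satisfies (A2) and (2). Write $W_s$ and $Z_s$ for the weight and normalizing constant of $\pi_s$.

Under $\pi_{I_0}$ the periods are independent, with density proportional to $e^{-\beta(n-I_0)\min(\ell,T)}\in[e^{-b},1]$ relative to $F$. They can be drawn by rejection. The constant $Z_{I_0}$ is the $I_0$th power of the mean of this function, and can be estimated by simple Monte Carlo.

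Let $\mathcal L_s$ be the event that the label upgraded in step 1 is long. On $\mathcal L_s$, the new individual always has a possible source. Adding it decreases no other infection factor and increases $\beta\int SI$ by at most $b$. Thus
$$
W_{s+1}\ge e^{-b}\,\mathbf 1_{\mathcal L_s}W_s. \tag{18}
$$

If $s+1$ is the last individual infected, then $W_{s+1}\le Ne^bW_s$. Indeed, the other infection factors are unchanged, and $\int SI$ falls by at most $NL$. Labels within a reporting interval are exchangeable, so
$$
Z_{s+1}\le N^2e^bZ_s. \tag{19}
$$

Upgrading reduces $W_s$ by a factor of at most $e^b$, and $F([2g,L])\ge2a$. An upgraded draw from $\pi_s$ therefore has density at most $(e^b/a)\mathbf 1_{\mathcal L_s}W_s/Z_s$. By (18) and (19), steps 1 and 2 turn $\pi_s$ into an $(N^2e^{3b}/a)$-warm start for $\pi_{s+1}$.

Apply Theorem 1 with error $\varepsilon/N$ at each $s$. Markov kernels contract total variation, so the errors add. This proves the sampling claim under (2).

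For the likelihood, use the identity
$$
\frac{Z_s}{Z_{s+1}}=\frac{\pi_{s+1}(\mathbf 1_{\mathcal L_s}W_s/W_{s+1})}{\pi_s(\mathcal L_s)} .
$$
The denominator is at least $2a$, by Lemma 1(a). The variable in the numerator lies in $[0,e^b]$ by (18), and has mean at least $2a/(N^2e^b)$ by (19).

By Hoeffding's inequality, $(N/\varepsilon)^C$ independent draws estimate all these means to relative error $\varepsilon/(10N)$, with probability at least $1-\varepsilon/2$. Generate the draws by Algorithm 1, with total variation errors summing to at most $\varepsilon/2$. Multiplying the estimated ratios and using (1) proves the likelihood claim under (2).

In general, divide each interval with $y_k>0$ into $\lceil y_k\Delta_k/(\delta nL)\rceil$ equal parts. This adds at most $1/\delta$ observation times, so there are at most $(N+1)^{1/\delta}$ refined count vectors compatible with $y$. Each satisfies (2). Each also satisfies (A2), with the same stages and with $h$ replaced by $h+\lceil1/\delta\rceil$. This replacement leaves $\delta$ unchanged.

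The likelihood of $y$ is the sum of the refined likelihoods, and we estimate each of them. To sample, choose a refinement with probability proportional to its estimate and sample its posterior. Then permute the labels uniformly within each original interval. Dividing the error tolerances by a constant multiple of the number of refinements keeps the cost polynomial. ∎

*Proof of Corollary 1.* We have $\int SI\le nNL$. So, on its support, the logarithm of the complete-data likelihood is $O(N)$-Lipschitz in $\theta$. The same then holds for $\log\Pr_\theta(Y=y)$.

Partition the box into polynomially many cells, each of diameter a small multiple of $\varepsilon/N$. Estimate the likelihood at one point of each cell by Theorem 2, with a tolerance small enough for a union bound over the cells. Weight each estimate by the prior mass of its cell.

The sum of the weights approximates the marginal likelihood. To sample, choose a cell according to the weights, draw $\theta$ from the prior within it, and draw $z$ by Theorem 2. ∎

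*Proof of Corollary 2.* Let $F$ have survival function $e^{-\lambda t^\gamma}$, with $\gamma>1$. Use the stages constructed in Section 3.1, and put $2a=\int_{[2g,3g]}e^{-\beta n\ell}F(d\ell)$. Parts (a) and (b) of Lemma 1 do not use bounded support.

An individual with $kg<\ell_i\le(k+1)g$, where $k\ge1$, can be infectious only in a fixed set $\mathcal K$ of at most $2k+3$ stages. As in Lemma 1(c), shortening its period to any value in $(0,g]$ reduces $W_{\mathcal K}$ by a factor of at most $(eN)^{(2k+3)/a}$. By Lemma 1(b),
$$
\pi\big(kg<\ell_i\le(k+1)g\big)\le\frac{e^{-\lambda(kg)^\gamma}}{F((0,g])}\,(eN)^{(2k+3)/a}\,a^{-2(2k+3)}.
$$
Summing over $i$ and $k$ shows that $\pi(\max_i\ell_i>L)\le\varepsilon/4$ for some $L\ge3g$ of order $(\log(N/\varepsilon))^{1/(\gamma-1)}$.

Now truncate $F$ at $L$. The new posterior is $\pi$ conditioned on $\max_i\ell_i\le L$. The new likelihood, multiplied by $F((0,L])^N$, equals $\Pr(Y=y)\,\pi(\max_i\ell_i\le L)$.

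The truncated model satisfies (A1) and (A2) with $a,h$ fixed and $w,b=O(L)$. The exponent in Theorem 2 is polynomial in these constants, which gives the stated cost. ∎

## E Proof of Theorem 3

Let $c_n(u)$ be the number of infections in $(0,u]$ divided by $n$. Assign independent infectious periods to all $n$ individuals in advance. Write $nc_n(u)=\Pi(\int_0^u\beta SI)$, where $\Pi$ is a unit Poisson process.

Fix a small $t$ with $2t\le t_1$. Outside an event of probability exponentially small in $n$, the following two bounds hold:

- at most $n\{F((0,2t])+t^3\}$ individuals have periods of length at most $2t$;
- $|\Pi(nv)/n-v|\le t^3$ for all $v\le2\beta_0t$.

On this event the fraction removed by time $2t$ is $o(t)$. For $n$ large enough that $|I_0/n-\iota|\le t^3$, we get, uniformly in $u\le2t$,
$$
c_n(u)=\beta_0\int_0^u(1-\iota-c_n)(\iota+c_n)\,dv+o(t^2).
$$
Substituting this equation into itself gives
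$$
c_n(u)=\beta_0\iota(1-\iota)u+\tfrac12\beta_0^2\iota(1-\iota)(1-2\iota)u^2+o(t^2).
$$
Since $\iota<1/2$, we can fix $t$ and $c_1>0$ so that $c_n(2t)-2c_n(t)\ge c_1$ outside an event of exponentially small probability.

Put $\chi_i=1$ if $\tau_i\in(t,2t]$, $\chi_i=-1$ if $\tau_i\in(0,t]$, and $\chi_i=0$ otherwise. By Markov's inequality there is $c>0$ such that, with probability at least $1-e^{-cn}$, the data satisfy
$$
\pi\Big(\sum_i\chi_i<c_1n\Big)\le e^{-cn}.
$$
Fix such data, and take one step of $P_m$ from stationarity.

In the first interval, the proposed infection times are independent and have a decreasing density. So the proposed $\chi_i$, $i\in B$, are independent with nonpositive means. Their average is at least $c_1/2$ with probability at most $e^{-mc_1^2/8}$.

For each $B$ the update preserves $\pi$, so the new state has law $\pi$ and is independent of $B$. Hoeffding's (1963) bound also holds for sampling without replacement. The average of $\chi_i$ over $B$ in the new state is therefore below $c_1/2$ with probability at most $e^{-cn}+e^{-mc_1^2/8}$.

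If the proposal is accepted, one of these two events occurs. After decreasing $c$, the acceptance probability is thus at most $3e^{-cm}$.

Finally, $\pi$ has no atoms, so there is a set of probability $1/2$. Start from $\pi$ conditioned on this set, which is a $2$-warm start. The probability of any acceptance in $k$ steps is at most $6ke^{-cm}$. The distance to $\pi$ is then at least $1/2-6ke^{-cm}$, which exceeds $1/4$ when $k<e^{cm}/24$. ∎
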